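\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{ID}{Invariance of Domain Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\Sm}{\mathbf S^m}
\newcommand{\iC}{{\rm int}(C)}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Pseudolinear Vector Functions over Cones:\\ Rigidity and Its Exceptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which Fr\'echet differentiable vector functions are both pseudoconvex and pseudoconcave with respect to a cone $C\subset\R^n$, $n\ge 3$. Linear-fractional functions always are. We call $C$ rigid if there are no others with Jacobian of rank $n$.

We prove that a strictly convex cone is rigid if and only if it is not a Lorentz cone. A polyhedral cone with facets in general position is rigid if and only if it has at least $n+2$ facets. A cone in $\R^3$ fails to be rigid if and only if its boundary lies in the union of a quadric and two planes through the origin.

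We also find all such functions of rank $n$ for two non-rigid families. For the Lorentz cones they arise from the central projections of a quadric and may be irrational. For the positive semidefinite cones of order at least three they are matrix M\"obius transforms of linear-fractional functions.

\medskip
2020 {\it Mathematics Subject Classification:} 90C29; \quad 26B25; \quad 90C32; \quad 52A20

{\it Key words and phrases:} vector optimization; cone-pseudoconvex functions; pseudolinear functions; Lorentz cone; semidefinite cone
\end{abstract}

\section{Introduction}
A scalar function $f$ is called pseudolinear when $f$ and $-f$ are pseudoconvex. For such a function the first-order conditions are sufficient both for a minimum and for a maximum on every convex feasible set. These functions were characterized by Kortanek and Evans \cite{kor67}, Chew and Choo \cite{che84}, Rapcs\'ak \cite{rap91} and Koml\'osi \cite{kom93}. Bianchi, Hadjisavvas and Schaible \cite{bia03} solved the analogous problem for pseudomonotone operators on the whole space. In multiobjective programming pseudolinearity is usually imposed on each component, as in \cite{che84}. The resulting class is large, since every component can be composed with an arbitrary function with positive derivative.

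Pseudoconvexity is also defined with respect to an ordering cone \cite{cam05}. Ivanov \cite{iva14} showed that the characterizations of pseudoconvex functions and Fritz John pseudoconvex problems by their critical points remain valid for general cones. The shape of the cone plays no part in those theorems. This leads us to ask: {\it which vector functions are pseudolinear with respect to a given cone, and how does the answer depend on the cone?} We have not found this question in the literature.

The dependence turns out to be strong. For many cones, which we call rigid, a pseudolinear function whose Jacobian is surjective at one point must be an affine vector function divided by an affine scalar function. We decide rigidity for all strictly convex cones, all polyhedral cones with facets in general position, and all cones in $\R^3$. For example, the cone over a pentagon and the exponential cone are rigid, while the cones over a square and over a half-disc are not. For the Lorentz and semidefinite cones we describe all pseudolinear functions with surjective Jacobian. The number of variables is arbitrary, and the Jacobian is not assumed continuous. We do not list all non-rigid cones in dimensions above three, and we do not classify functions of lower rank.

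The closest earlier results belong to geometry. Order isomorphisms between ordered vector spaces were studied by Alexandrov \cite{ale67} and many others; see \cite{lem19} for global and \cite{and13,mor20} for local theorems. In particular, the M\"obius maps of Theorem \ref{thS} are, in the Hermitian case, the local order isomorphisms of Mori and \v Semrl \cite{mor20}. In our problem the domain carries no fixed cone. The cone of descent directions varies with the point, and this produces additional solutions (Example \ref{ex1}).

Maps which keep some lines straight were treated by Kasner \cite{kas03} and Prenowitz \cite{pre35} in the plane, by Shiffman \cite{shi95} for open families of lines, and by Artstein-Avidan and Slomka \cite{art16} for finitely many directions and maps defined on the whole space. Our maps are only locally defined, and our families of lines have empty interior. For smooth functions of $n$ variables, the local content of Theorem \ref{thL} is close to the description by Matveev and Scholz \cite{mat20} of the connections whose geodesics include all light rays, combined with Weyl's work on projective flatness \cite{wey21}. Our proof is different and uses only first-order differentiability as a hypothesis.

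The plan is the following. Section \ref{s1} contains lemmas on maps which keep some directions straight. In Section \ref{s2} we show that a pseudolinear function factors locally through the inverse of such a map. Section \ref{s3} deals with rigid cones, and Section \ref{s4} with the Lorentz and semidefinite cones.

\section{Preliminaries}\label{s1}
Throughout, $n\ge 3$, the set $X\subset\R^s$ is nonempty, open and convex, and $C\subset\R^n$ is a closed convex pointed cone with nonempty interior. We write $\partial C$ for its boundary, $C^*$ for its positive polar cone, $Jf$ for the Jacobian of $f$, and $\partial_v$ for the derivative along $v$. Recall that $z\in\iC$ iff $\lambda\cdot z>0$ for all $\lambda\in C^*\setminus\{0\}$.

A {\it face} of $C$ is a convex subcone $G$ such that $u,v\in C$ and $u+v\in G$ imply $u,v\in G$. Faces are closed. A {\it facet} is a face of dimension $n-1$. An {\it extreme vector} is a generator of a one-dimensional face, and every element of $C$ is a sum of extreme vectors. We denote by $E(C)$ the set of extreme vectors $v$ which are limits of extreme vectors not parallel to $v$.

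The cone is {\it decomposable} iff $C=(C\cap V_1)+(C\cap V_2)$ for some nonzero subspaces with $\R^n=V_1\oplus V_2$. In that case every extreme vector lies in $V_1\cup V_2$, and the normal of every facet is orthogonal to $V_1$ or to $V_2$.

A map is {\it linear-fractional} iff it equals $L/c$, where $L$ is an affine map and $c$ is an affine scalar function, positive on the domain. Its Jacobian has constant rank, which is one less than the dimension of the linear span of the values of $(c,L)$. Compositions and local inverses of linear-fractional maps are linear-fractional.

\begin{ID}
A continuous injective map from an open subset of $\R^n$ to $\R^n$ is a homeomorphism onto an open set.
\end{ID}

In the rest of this section $\Omega\subset\R^n$ is an open ball, and $\varphi:\Omega\to\R^n$ is an injective Fr\'echet differentiable map whose Jacobian is everywhere invertible.

\begin{definition}
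A vector $v\ne 0$ is called straight iff $\varphi$ maps every segment in $\Omega$ parallel to $v$ into a line. It is called fractional iff for every $z\in\Omega$ there is $\beta\in\R$ such that
\[
\varphi(z+tv)=\varphi(z)+\frac{t}{1+\beta t}\,J\varphi(z)v\quad\textrm{whenever } z+tv\in\Omega .
\]
\end{definition}

\begin{lemma}\label{l1}
If a straight vector $v$ is a limit of straight vectors $v_k$ not parallel to $v$, then $v$ is fractional.
\end{lemma}
\begin{proof}
After rescaling and passing to a subsequence, $v_k=v+\varepsilon_ku_k$, where $\varepsilon_k\downarrow 0$ and the $u_k$ are unit vectors orthogonal to $v$ which converge to some $u$. Fix $z$, put $e=J\varphi(z)v$, and write $\varphi(z+tv)=\varphi(z)+\sigma(t)e$. The function $\sigma$ is injective, $\sigma(0)=0$ and $\sigma'(0)=1$. Choose $\nu$ with $\nu\cdot e=0$ and $\nu\cdot J\varphi(z)u=1$, and put $m(t)=\nu\cdot J\varphi(z+tv)u$.

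For fixed $\tau$ and $k$ the vectors
\begin{align*}
w_k(t)&=\varphi(z+\tau v+(t-\tau)v_k)-\varphi(z+\tau v)\\
&=(\sigma(t)-\sigma(\tau))e+\varepsilon_k(t-\tau)J\varphi(z+tv)u+o(\varepsilon_k)
\end{align*}
are parallel to each other. Thus $(\nu\cdot w_k(t))\,w_k(t')=(\nu\cdot w_k(t'))\,w_k(t)$. Dividing by $\varepsilon_k$ and passing to the limit, we find a number $c_\tau$ such that
\[
(t-\tau)m(t)=c_\tau(\sigma(t)-\sigma(\tau))\quad\textrm{for all }t.
\]
In particular $tm(t)=c_0\sigma(t)$. Fix $\tau\ne 0$. Taking $t=0$ gives $c_\tau\sigma(\tau)=\tau$, and elimination of $m$ yields
\[
\sigma(t)\,[\tau c_0+t(c_\tau-c_0)]=t\tau .
\]
Since $\sigma'(0)=1$, we have $c_0=1$, and $\sigma$ has the required form.
\end{proof}

The next lemma is a variant of the theorem of Kasner \cite{kas03} and Prenowitz \cite{pre35} on four families of lines.

\begin{lemma}\label{l2}
If a two-dimensional subspace $H$ contains four pairwise nonparallel straight vectors, then all its nonzero vectors are fractional.
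\end{lemma}
\begin{proof}
Scale these vectors $v_1,\dots,v_4$ so that $v_3=v_1+v_2$. Near a given point, and for a small $\varepsilon>0$, the vector $d_i(z)=\varphi(z+\varepsilon v_i)-\varphi(z)$ is a nonzero multiple of $J\varphi(z)v_i$ and is differentiable in $z$. Hence $d_3=\alpha_1d_1+\alpha_2d_2$ with differentiable coefficients. The linear map $M(z):H\to\R^n$ given by $M(z)v_i=\alpha_i(z)d_i(z)$, $i=1,2$, is differentiable in $z$. It is a nonzero multiple of the restriction of $J\varphi(z)$ to $H$.

The components of $M(z)v\wedge(\partial_vM(z))v$ are cubic forms in $v\in H$. They vanish at $v_1,\dots,v_4$, and so identically. Therefore, for every $v\in H\setminus\{0\}$, the line spanned by $J\varphi(z+tv)v$ does not depend on $t$. Thus $v$ is straight, and Lemma \ref{l1} applies.
\end{proof}

\begin{lemma}\label{l3}
Let $E$ be a set of fractional vectors which spans $\R^n$. Then near every point $\varphi=(P_1,\dots,P_n)/P_0$, where $P_0>0$ and the $P_i$ are polynomials with $\partial_v^2P_i=0$ for all $v\in E$. Moreover:

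{\rm (a)} if no nonzero quadratic form vanishes on $E$, then all $P_i$ are affine;

{\rm (b)} if the quadratic forms vanishing on $E$ are the multiples of a nondegenerate form $q$, then $(P_0,\dots,P_n)(z)=\Pi(1,z,q(z))$ for a surjective linear map $\Pi:\R^{n+2}\to\R^{n+1}$.
\end{lemma}
\begin{proof}
Take a basis from $E$ and work in a coordinate box. Each component $h$ of $\varphi$ is continuous and linear-fractional in each variable separately. Such a function is rational (compare \cite{pal78}), as we check by induction on the number of variables. Write $z=(t,z')$, fix distinct $t_1,t_2,t_3$, and put $h_j(z')=h(t_j,z')$. These three functions are rational, and invariance of the cross-ratio gives
\[
(h-h_1)(h_2-h_3)(t-t_3)(t_2-t_1)=(h-h_3)(h_2-h_1)(t-t_1)(t_2-t_3).
\]
This linear equation determines $h$ as a rational function, unless $h_1\equiv h_2\equiv h_3$, in which case $h=h_1$. Thus $P_0\varphi=(P_1,\dots,P_n)$ in the box, for some polynomials $P_0\not\equiv 0,P_1,\dots,P_n$ without a common factor.

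Let $v\in E$, and use coordinates $(t,z')$ with $t$ along $v$. By Gauss's lemma the $P_i$ are coprime in $\R(z')[t]$. By B\'ezout's identity their restrictions to a generic line parallel to $v$ are coprime. On such a line meeting the box, $\varphi=L(t)/c(t)$ with $L$, $c$ affine. Then $P_0$ divides every $cP_i$, so it divides $c$, and all $P_i$ have degree at most one in $t$. By continuity $\partial_v^2P_i=0$.

Suppose that $P_0(z)=0$ at a point of the box. Then all $P_i(z)=0$. On each coordinate line through $z$ the $P_i$ are affine and $\varphi$ is not constant, so $P_0$ vanishes on this line. Repeating the argument we get $P_0\equiv 0$, which is false. Hence we may assume that $P_0>0$ in the box.

At every point the Hessian of $P_i$ is a quadratic form vanishing on $E$. This proves (a). In case (b) choose coordinates in which $q=\sum\epsilon_jz_j^2$, $\epsilon_j=\pm1$. Then $\partial_j\partial_kP_i=0$ for $j\ne k$, and $\partial_j^2P_i=\epsilon_j g$ for some polynomial $g$. So $\epsilon_j\partial_kg=\partial_j(\partial_j\partial_kP_i)=0$ for $j\ne k$, and $g$ is constant. This gives $\Pi$, which is surjective because $\varphi$ is an open map.
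\end{proof}

\section{Pseudolinear vector functions over cones}\label{s2}

\begin{definition}[\cite{cam05,iva14}]
A Fr\'echet differentiable function $f:X\to\R^n$ is pseudoconvex with respect to $C$ iff, for $x,y\in X$,
\[
f(y)-f(x)\in-\iC\quad\Rightarrow\quad Jf(x)(y-x)\in-\iC .
\]
A point $x$ is critical iff $\lambda\cdot Jf(x)=0$ for some $\lambda\in C^*\setminus\{0\}$.
\end{definition}

By separation, $x$ is noncritical iff $Jf(x)d\in\iC$ for some $d$.

\begin{definition}
We call $f$ pseudolinear with respect to $C$ iff $f$ and $-f$ are pseudoconvex with respect to $C$. We call $f$ regular iff $Jf(x)$ has rank $n$ for all $x\in X$.
\end{definition}

Every linear-fractional function $f=L/c$ is pseudolinear with respect to every cone, because $c(y)(f(y)-f(x))=c(x)Jf(x)(y-x)$. A regular function has no critical points. So, by Theorem 1 of \cite{iva14}, for regular functions it is enough to require that $f$ and $-f$ be quasiconvex in the sense used there.

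\begin{theorem}\label{th1}
A differentiable function $f$ is pseudolinear if and only if, for all $x,y\in X$, the following three inclusions are equivalent:
\begin{gather*}
f(y)-f(x)\in\iC,\\
Jf(x)(y-x)\in\iC,\qquad Jf(y)(y-x)\in\iC .
\end{gather*}
\end{theorem}
\begin{proof}
Pseudolinearity means that the first inclusion implies the other two. Let $f$ be pseudolinear, put $h(t)=f(x+t(y-x))-f(x)$, and let $h'(0)\in\iC$. Then $h(t)\in\iC$ for small $t>0$. Suppose that $T\in(0,1]$ is the first value with $h(T)\notin\iC$. For $0<t<T$ pseudolinearity gives $h'(t)\in\iC$. By the mean value theorem $\lambda\cdot h(T)>0$ for all $\lambda\in C^*\setminus\{0\}$, a contradiction. So the second inclusion implies the first. For the third, apply this to $-f$ with $x$ and $y$ interchanged.
\end{proof}

\begin{lemma}\label{l4}
Let $f$ be pseudolinear and let $x$, $y$ be noncritical.

{\rm (a)} If $G$ is a face of $C$ and $f(y)-f(x)\in G$, then $Jf(x)(y-x)\in G$.

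{\rm (b)} $f(y)=f(x)$ if and only if $Jf(x)(y-x)=0$.

{\rm (c)} If $x_k\to x$, $d_k\to d$ and $Jf(x_k)d_k=0$, then $Jf(x)d=0$.
\end{lemma}
\begin{proof}
Choose $a$, $b$ with $Jf(x)a\in\iC$ and $Jf(y)b\in\iC$. Applying Theorem \ref{th1} to $x$ and $x'\pm\varepsilon a$, and letting $\varepsilon\downarrow0$, we get for every $x'\in X$
\begin{equation}\label{e1}
Jf(x)(x'-x)\in\pm C\quad\Rightarrow\quad f(x')-f(x)\in\pm C .
\end{equation}
The same holds with $y$ in place of $x$.

(a) For small $\varepsilon>0$ the vectors $f(y+\varepsilon b)-f(x)$ and $f(y)-f(x-\varepsilon a)$ lie in $\iC$. Hence $Jf(x)(y-x)\in C$ and $Jf(y)(y-x)\in C$. Put $x_t=x+t(y-x)$, $0<t<1$. By (\ref{e1}), both $f(x_t)-f(x)$ and $f(y)-f(x_t)$ lie in $C$. Their sum lies in $G$, so $f(x_t)-f(x)\in G$. Divide by $t$ and let $t\downarrow 0$.

(b) Use (a) with $G=\{0\}$, and (\ref{e1}) with both signs.

(c) By Theorem \ref{th1}, $x$ is noncritical iff $f(x')-f(x)\in\iC$ for some $x'$. So the noncritical points form an open set. We may suppose that $d$ is small. By (b), $f(x_k+d_k)=f(x_k)$ for large $k$. Hence $f(x+d)=f(x)$, and (b) applies again.
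\end{proof}

Let $f$ be regular and pseudolinear, with $s=n$. By Lemma \ref{l4}(b) it is injective, so it is a homeomorphism onto an open set. Its inverse is differentiable, since $Jf$ is invertible. The restriction of such an inverse to an open ball will be called a {\it chart} of $C$.

\begin{lemma}\label{l5}
Let $\varphi:\Omega\to\R^n$ be a chart, and let $V$ be the linear span of a face $G$ of $C$. Then
\[
\varphi(\Omega\cap(z+V))\subset\varphi(z)+J\varphi(z)V\quad\textrm{for all }z\in\Omega.
\]
In particular, every extreme vector is straight, and so is every nonzero vector which spans an intersection of such subspaces $V$.
\end{lemma}
\begin{proof}
Let $g$ be a small vector in the relative interior of $G$, and put $z'=z-g$. The set $\Omega\cap(z'+G)$ is a neighbourhood of $z$ in $z+V$. By Lemma \ref{l4}(a), $\varphi$ maps it into the affine subspace $\varphi(z')+J\varphi(z')V$. This subspace contains $\varphi(z)+J\varphi(z)V$ and has the same dimension, so the two coincide. Thus $\varphi(\zeta)+J\varphi(\zeta)V$ is locally constant, and hence constant, for $\zeta\in\Omega\cap(z+V)$.
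\end{proof}

\begin{theorem}\label{th2}
Let $C$ be indecomposable and let $f$ be regular and pseudolinear. Then near every point $f=\varphi^{-1}\circ\pi$, where $\varphi$ is a chart and $\pi$ is a linear-fractional map of rank $n$.
\end{theorem}
\begin{proof}
Let $s>n$. Choose affine coordinates $x=(u,w)\in\R^n\times\R^{s-n}$, centred at the given point, such that the partial Jacobian $J_uf(0)$ is invertible. By Lemma \ref{l4}(c) there is $\kappa$ such that $\norm{u}\le\kappa\norm{w}$ for all $(u,w)\in\ker Jf(x)$ and all $x$ near $0$. So, near the origin, the functions $f_w=f(\cdot,w)$ are regular and pseudolinear, and
\[
\ker Jf(u,0)=\{(N(u)w,w)\mid w\in\R^{s-n}\}
\]
with bounded matrices $N(u)$. By Lemma \ref{l4}(b), for small $u$ and $w$,
\begin{equation}\label{e2}
f(u+N(u)w,w)=f_0(u).
\end{equation}
Fix a small $w$. The map $b(u)=N(u)w=f_w^{-1}(f_0(u))-u$ is differentiable.

Let $v$ be an extreme vector. Put $d=Jf_0(u)^{-1}v$ and $u_t=f_0^{-1}(f_0(u)+tv)$ for small $t>0$. Apply Lemma \ref{l4}(a) with $x=(u,0)$, first for $y=(u_t,0)$ and then for $y=(u_t+b(u_t),w)$. We find that $u_t-u$ and $u_t-u+b(u_t)-b(u)$ are multiples of $d$. Since $(u_t-u)/t\to d$, the vector $d$ is an eigenvector of $Jb(u)$.

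Thus all extreme vectors of the indecomposable cone $Jf_0(u)^{-1}C$ are eigenvectors of $Jb(u)$. As in \cite{loe75}, $Jb(u)$ is then a scalar matrix, for otherwise its eigenspaces would decompose the cone. So the component $b_i$ depends only on the $i$-th coordinate of $u$. The derivatives of these $n$ functions of different variables are equal, and therefore constant. Hence $N(u)w=\beta(w)u+N(0)w$, where $\beta$ is necessarily linear. Now (\ref{e2}) gives
\[
f(u,w)=f_0\left(\frac{u-N(0)w}{1+\beta(w)}\right).\qedhere
\]
\end{proof}

\section{Rigid cones}\label{s3}

\begin{definition}
We call $C$ rigid iff, for all $s$ and $X$, every regular pseudolinear function $f:X\to\R^n$ is linear-fractional.
\end{definition}

\begin{lemma}\label{l6}
A nonconstant locally linear-fractional map on a connected open set is linear-fractional. Consequently, an indecomposable cone is rigid if all its charts are locally linear-fractional.
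\end{lemma}
\begin{proof}
Such a map $f$ is analytic, so a local identity $cf=L$ holds on the whole set. If $c$ vanished at a point of the set, then $L$ would vanish on the hyperplane $c=0$, and $L/c$ would be constant. The second claim follows from Theorem \ref{th2}.
\end{proof}

For rigid cones the rank condition is needed at one point only.

\begin{proposition}\label{p1}
Let $C$ be rigid and $f$ pseudolinear. If $Jf$ has rank $n$ at some point, then $f$ is linear-fractional on $X$.
\end{proposition}
\begin{proof}
By Lemma \ref{l4}(c), applied to orthonormal systems in the kernels, the set of points of rank $n$ is open. Let $R$ be one of its components. By rigidity and Lemma \ref{l6}, $f=L/c$ on $R$. If $R\ne X$, there is an open ball $B\subset R$ with a boundary point $x_1\in X\setminus R$, and $Jf(x_1)$ has rank less than $n$.

If $c(x_1)=0$, then $L(x_1)=0$, and $f$ is constant on the intersection of $B$ with each ray from $x_1$. By continuity $f\equiv f(x_1)$ on $B$, which is impossible. If $c(x_1)\ne0$, then $Jf(x_1)=J(L/c)(x_1)$, and this matrix has rank $n$. Hence $R=X$.
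\end{proof}

\begin{theorem}\label{th3}
Each of the following conditions implies that $C$ is rigid:

{\rm (a)} no nonzero quadratic form vanishes on $E(C)$;

{\rm (b)} among the facets of $C$ there are $n+2$ such that any $n$ of their normals are linearly independent.
\end{theorem}
\begin{proof}
(a) The set $E(C)$ is not contained in the union of two hyperplanes through the origin. So it spans $\R^n$, and $C$ is indecomposable. By Lemmas \ref{l5} and \ref{l1}, its elements are fractional for every chart. Apply Lemmas \ref{l3}(a) and \ref{l6}.

(b) The cone is indecomposable, because otherwise at most $\dim V_1^\perp+\dim V_2^\perp=n$ normals could be in general position. The spans of any $n-2$ of the given facets meet in a two-dimensional subspace $H$. The other four cut $H$ in four distinct lines. By Lemmas \ref{l5} and \ref{l2}, all nonzero vectors of $H$ are fractional for every chart. If we use $n$ of the normals as coordinate functions, then every coordinate two-plane is such a subspace $H$. A quadratic form vanishing on all these planes is zero. Apply Lemmas \ref{l3}(a) and \ref{l6}.
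\end{proof}

The following construction gives non-rigid cones.

\begin{proposition}\label{p2}
Suppose that $\partial C$ is contained in the union of the zero set of a quadratic form $q\ne0$ and at most $n-1$ hyperplanes through the origin. Then $C$ is not rigid.
\end{proposition}
\begin{proof}
A hyperplane which meets $\iC$ intersects $\partial C$ in a nowhere dense subset of $\partial C$, so it can be discarded. Let $a\ne0$ lie in all the remaining hyperplanes. Put
\[
\varphi(z)=z+q(z)a,
\]
and let $f$ be the local inverse of $\varphi$ on a small ball $X$ about $0$. Then $f$ is regular. It is not linear-fractional, because $\varphi$ is a polynomial map of degree two.

Let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form of $q$. For $x,y\in X$ put $z=f(x)$ and $w=f(y)-f(x)$. We have $y-x=J\varphi(z)w+q(w)a$ and $J\varphi(z)a=(1+2\langle z,a\rangle)a$. So, if $X$ is small,
\[
Jf(x)(y-x)=w_\theta\ \textrm{ for some }\theta\in(0,2),\quad\textrm{where } w_\tau=w+\tau q(w)a .
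\]
Let $w\in\pm\iC$. If $q(w)=0$, then $w_\theta=w$. Otherwise
\[
q(w_\tau)=q(w)\,[1+2\tau\langle w,a\rangle+\tau^2q(w)q(a)]\ne0\quad\textrm{for }\tau\in[0,2],
\]
again because $X$ is small. Also $w_\tau$ lies in none of the hyperplanes, since they contain $a$ and do not contain $w$. So $w_\tau$ never meets $\pm\partial C$, and $w_\theta\in\pm\iC$. Thus $f$ is pseudolinear.
\end{proof}

\begin{corollary}
Let $C$ be polyhedral, and let any $n$ of its facet normals be linearly independent. Then $C$ is rigid if and only if it has at least $n+2$ facets.
\end{corollary}
\begin{proof}
Use Theorem \ref{th3}(b), and Proposition \ref{p2} with $q$ equal to the product of the linear forms of two facets.
\end{proof}

A cone is {\it strictly convex} iff all its nonzero boundary vectors are extreme. A {\it Lorentz cone} is a cone whose base is an ellipsoid.

\begin{theorem}\label{th4}
A strictly convex cone is rigid if and only if it is not a Lorentz cone.
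\end{theorem}
\begin{proof}
A Lorentz cone is not rigid by Proposition \ref{p2}. Let $C$ be strictly convex and not rigid. Since $n\ge3$, we have $E(C)=\partial C\setminus\{0\}$. By Theorem \ref{th3}(a) some quadratic form $q\ne0$ vanishes on $\partial C$.

Let $K$ be a compact base of $C$ in an affine hyperplane $H$. We may assume that $q(o)>0$ at a relatively interior point $o$ of $K$. Every line in $H$ through $o$ meets the relative boundary of $K$ on both sides of $o$. So $q$ is a strictly concave quadratic on this line, and these two points are its zeros. Hence the quadratic part of $q|_H$ is negative definite, and $K=\{z\in H\mid q(z)\ge0\}$ is an ellipsoid.
\end{proof}

In dimension three Proposition \ref{p2} accounts for all non-rigid cones.

\begin{theorem}\label{th5}
A cone $C\subset\R^3$ is not rigid if and only if $\partial C$ is contained in the union of the zero set of a nonzero quadratic form and two planes through the origin. Equivalently, its base is a triangle, a quadrilateral, or a set bounded by arcs of one nondegenerate conic and at most two segments.
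\end{theorem}
\begin{proof}
Sufficiency is Proposition \ref{p2}. Let $C$ be non-rigid. Three distinct extreme rays of a pointed cone are never coplanar, and the inner facet normals are extreme vectors of $C^*$. So any three facet normals are independent. By Theorem \ref{th3}(b), $C$ has at most four facets. This settles the polyhedral case.

Let $C$ be non-polyhedral. It is indecomposable, since decomposable cones in $\R^3$ are simplicial. The set $U$ of nonzero boundary vectors which lie in no facet is nonempty and open in $\partial C$, and it consists of extreme vectors. Hence $U\subset E(C)$, and by Theorem \ref{th3}(a) some quadratic form $q\ne0$ vanishes on $U$. The set $U$ contains five rays, no three of them coplanar. So $U$ spans $\R^3$, and $q$ is nondegenerate and unique up to a factor. It remains to show that $C$ has at most two facets.

Suppose that it has three, with normals $\lambda_1,\lambda_2,\lambda_3$, and let $\varphi$ be a chart. By Lemmas \ref{l5}, \ref{l1} and \ref{l3}(b), near any point the vector $(1,\varphi(z))$ is a positive multiple of $\Pi(1,z,q(z))$. The kernel of $\Pi:\R^5\to\R^4$ is spanned by a vector $(t_0,u_0,w_0)\in\R\times\R^3\times\R$.

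Let $z$ run over an open piece of a plane $\lambda_i\cdot z=\gamma$. The nondegenerate form $q$ is not affine on this plane. So the vectors $(1,z,q(z))$ span the four-dimensional space $\{(t,u,w)\mid\lambda_i\cdot u=\gamma t\}$. By Lemma \ref{l5} their images under $\Pi$ span a space of dimension at most three. Hence $\lambda_i\cdot u_0=\gamma t_0$. This holds for $i=1,2,3$ and for an interval of values of $\gamma$, so $t_0=0$ and $u_0=0$. Then $\Pi(1,z,q(z))$ is affine in $z$, and $\varphi$ is locally linear-fractional. By Lemma \ref{l6}, $C$ is rigid, a contradiction.
\end{proof}

For instance, the $p$-norm cones with $1<p<\infty$, $p\ne2$, are rigid by Theorem \ref{th4}. By Theorem \ref{th5}, so are the exponential cone and the three-dimensional power cones with exponent $\alpha\in(0,1)$, $\alpha\ne1/2$.

\section{Pseudolinear functions over the Lorentz and semidefinite cones}\label{s4}

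Let $q(z)=z_1^2-z_2^2-\dots-z_n^2$ and $C=\{z\mid q(z)\ge0,\ z_1\ge0\}$. The vectors $(1,z,q(z))$ lie on the quadric $Q=0$ in $\R^{n+2}$, where $Q(t,u,w)=q(u)-tw$. The next theorem says that a regular pseudolinear function becomes linear-fractional after a central projection of this quadric.

\begin{theorem}\label{thL}
A regular function $f:X\to\R^n$ is pseudolinear with respect to the Lorentz cone if and only if there exist an affine map $A:\R^s\to\R^{n+2}$, a vector $p\in\R^{n+2}$, and differentiable scalar functions $\rho>0$ and $r$ on $X$ such that
\begin{equation}\label{e3}
\rho(x)\,\bigl(1,f(x),q(f(x))\bigr)=A(x)+r(x)p\quad\textrm{for all }x\in X.
\end{equation}
\end{theorem}

Here $r(x)$ solves the equation $Q(A(x)+rp)=0$, which has degree at most two, and $f$ is a linear-fractional function of $(x,r(x))$.

\begin{proof}
Let $f$ be pseudolinear. The quadratic forms vanishing on $E(C)=\partial C\setminus\{0\}$ are the multiples of $q$. As $q$ is not a product of linear forms, $C$ is indecomposable. Theorem \ref{th2} and Lemmas \ref{l5}, \ref{l1} and \ref{l3}(b) show that $f$ is analytic and that, near a chosen point,
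\[
\Psi(x)\wedge\Lambda(x)=0,\quad\textrm{where }\Psi=\Pi(1,f,q\circ f).
\]
Here $\Lambda=(c,L)$ comes from $\pi=L/c$, so it is affine and its values span $\R^{n+1}$. By analyticity the identity holds on $X$. Since $\Pi$ has a one-dimensional kernel, $J\Psi$ has rank $n-1$ or $n$ everywhere.

Suppose that $\Lambda(x_1)=0$ for some $x_1\in X$. Then the linear part $\Lambda'$ has rank $n+1$, and $\Psi(x_1+td)\wedge\Lambda'd=0$ for every $d$ and small $t$. Hence $J\Psi(x_1)d=\mu(d)\Lambda'd$ for some number $\mu(d)$ whenever $\Lambda'd\ne0$. By additivity $\mu(d)=\mu(d')$ if $\Lambda'd$ and $\Lambda'd'$ are independent, so $\mu$ is constant. Then $J\Psi(x_1)$ has rank $0$ or $n+1$, which is impossible.

Therefore $\Psi=\alpha\Lambda$ for an analytic function $\alpha$ on $X$. At a zero of $\alpha$ the rank of $J\Psi$ would be at most $1<n-1$. So $\alpha$ has no zeros, and we may assume that $\alpha>0$. Now (\ref{e3}) holds with $\rho=1/\alpha$, with $p$ spanning $\ker\Pi$, and with any affine $A$ such that $\Pi A=\Lambda$.

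Conversely, assume (\ref{e3}) and denote both its sides by $F(x)$. Let $[\cdot,\cdot]$ be the bilinear form of $Q$, and let $A'$ be the linear part of $A$. Then
\begin{equation}\label{e4}
[F(x),F(y)]=-\tfrac12\rho(x)\rho(y)\,q(f(y)-f(x)).
\end{equation}
The function $h(x)=[F(x),p]$ has no zeros. Indeed, if $h(x)=0$, then differentiation of $[F,F]=0$ gives $[F(x),A'd]=0$ for all $d$. Hence $[F(x),F(y)]=0$ for all $y$. By (\ref{e4}), $q$ vanishes on the range of $Jf(x)$, contrary to regularity.

Let $f(y)-f(x)\in\pm\iC$. Put $x_\tau=x+\tau(y-x)$, and define a continuous function on $[0,1]$ by
\begin{equation}\label{e5}
e(\tau)=\frac{f(x_\tau)-f(x)}{\tau}\quad(\tau>0),\qquad e(0)=Jf(x)(y-x).
\end{equation}
Put $g(\tau)=[F(x),F(x_\tau)]$. The triples $(F(x),F(x_\tau),p)$ and $(A(x),\tau A'(y-x),p)$ have the same Gram determinant. So, for a constant $\Delta$,
\[
g(\tau)\,\bigl(2h(x)h(x_\tau)-Q(p)g(\tau)\bigr)=\tau^2\Delta .
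\]
The second factor is nonzero at every zero of $g$. If $\Delta=0$, the zero set of $g$ is therefore open and closed in $[0,1]$. This is impossible, since $g(0)=0\ne g(1)$. So $\Delta\ne0$. Dividing by $\tau^2$ and using (\ref{e4}), we get $q(e(\tau))\ne0$ for $\tau>0$ and, in the limit, for $\tau=0$. Thus $e(\tau)$ never meets $\pm\partial C$, and $e(0)\in\pm\iC$.
\end{proof}

Now let $\R^n=\Sm$ be the space of real symmetric matrices of order $m$, and let $C$ be the positive semidefinite cone. For $m=2$ this is a Lorentz cone, so we suppose that $m\ge3$. For $a\in\R^m\setminus\{0\}$ the subspace $V_a=\{H\in\Sm\mid Ha=0\}$ is the span of a face.

\begin{lemma}\label{l7}
Let $T:\Sm\to\Sm$ be a homogeneous polynomial map of degree $k\ge2$. Suppose that $H\mapsto T(Z+H)a$ is affine on $V_a$ for all $Z\in\Sm$ and $a\ne0$. If $k\ge3$, then $T=0$. If $k=2$, then $T(Z)=ZAZ+\ell(Z)Z$ for some $A\in\Sm$ and some linear form $\ell$.
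\end{lemma}
\begin{proof}
An affine map which is homogeneous of degree at least two is zero. Hence $T(H)a=0$ whenever $Ha=0$.

Let $k\ge3$. For the same reason, $\partial_ZT(H)a=0$ for $H\in V_a$ and all $Z$. Given $H\in V_a$ and $b\in\R^m$, take a smooth curve of invertible matrices $S_t$ with $S_0=I$ and $S_0'a=b$. Differentiating the identity $T(S_t^{-\top}HS_t^{-1})S_ta=0$ at $t=0$, we get $T(H)b=0$. So $T$ vanishes on singular matrices.

Let $Z=R^\top R$ be positive definite and $a\ne0$. As $m\ge3$, there is $D\in\Sm$ with $DRa=0$ and with two distinct nonzero eigenvalues. The affine function $t\mapsto T(Z+tR^\top DR)a$ then has two zeros. Hence $T(Z)a=0$. So $T$ vanishes on an open set, and $T=0$.

Let $k=2$. The range of $T(H)$ lies in the range of $H$, so $T(uu^\top)=\mu(u)uu^\top$. Since $\mu(u)u_1^2$ and $\mu(u)u_2^2$ are polynomials, $\mu$ is a quadratic form, that is, a linear function of $uu^\top$. After subtracting a map $\ell(Z)Z$, we may assume that $T(uu^\top)=0$ for all $u$.

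Let $\tilde T$ be the symmetric bilinear map of $T$, and put
\[
B(u,v)=T(uu^\top+vv^\top)=2\tilde T(uu^\top,vv^\top).
\]
Differentiation of $T(uu^\top)=0$ gives $\tilde T(uu^\top,uv^\top+vu^\top)=0$. Hence $B(u,v+u)=B(u,v)$. For independent $u$, $v$ the range condition gives
\[
B(u,v)=\gamma(v,u)\,uu^\top+\beta(u,v)(uv^\top+vu^\top)+\gamma(u,v)\,vv^\top,
\]
where $\beta$ and $\gamma$ are continuous and $\beta$ is symmetric.

Fix $u$, and take $a\ne0$ orthogonal to $u$. The expression $B(u,v)a=(a\cdot v)(\beta u+\gamma(u,v)v)$ is quadratic in $v$ and vanishes when $a\cdot v=0$. So $\beta(u,v)u+\gamma(u,v)v$ is linear in $v$. By additivity $\gamma(u,v)=\gamma(u,v')$ whenever $u,v,v'$ are independent. Since $m\ge3$, $\gamma(u,v)$ does not depend on $v$. Thus $\beta$ is linear in $v$, and by symmetry $\beta(u,v)=u^\top Av$ for some $A\in\Sm$.

Comparing the coefficients of $uv^\top+vu^\top$ in $B(u,v+u)=B(u,v)$, we get $\gamma(u,v)=-u^\top Au$. The map $Z\mapsto ZAZ-{\rm tr}(AZ)Z$ also vanishes at every $uu^\top$, and it gives the same function $B$. The matrices $uu^\top$ span $\Sm$, so this map equals $T$.
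\end{proof}

\begin{theorem}\label{thS}
Let $m\ge3$. A regular function $f:X\to\Sm$ is pseudolinear with respect to the positive semidefinite cone if and only if
\[
f(x)=Z_0+Y(x)\,(I+AY(x))^{-1},
\]
where $Z_0,A\in\Sm$, the map $Y:X\to\Sm$ is linear-fractional, and $I+AY(x)$ is invertible for all $x\in X$.
\end{theorem}
\begin{proof}
Put $M_A(Z)=Z(I+AZ)^{-1}=(I+ZA)^{-1}Z$. Then
\begin{equation}\label{e6}
M_A(Z')-M_A(Z)=(I+Z'A)^{-1}(Z'-Z)(I+AZ)^{-1}.
\end{equation}
Let $f$ have the stated form, with $Y=L/c$. The function (\ref{e5}) equals
\[
e(\tau)=\frac{c(y)}{c(x_\tau)}\,(I+Y(x_\tau)A)^{-1}(Y(y)-Y(x))(I+AY(x))^{-1}.
\]
If $e(1)$ is definite, then all the symmetric matrices $e(\tau)$ are nonsingular. So $e(0)$ is definite with the same sign, and $f$ is pseudolinear.

Conversely, let $f$ be pseudolinear. The extreme vectors $uu^\top$, $u\ne0$, form a connected set, so $C$ is indecomposable. They belong to $E(C)$ and span $\Sm$. By Lemmas \ref{l5}, \ref{l1} and \ref{l3} all charts are analytic, and by Theorem \ref{th2} so is $f$. Fix $x_0$. After subtracting a constant, $f(x_0)=0$. Near $x_0$ write $f=\varphi^{-1}\circ\pi$. Composing $\varphi$ and $\pi$ with an affine bijection, we may assume that $\varphi(0)=0$ and that $J\varphi(0)$ is the identity.

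Call an analytic local diffeomorphism $\psi$ {\it flat} if, for all $Z$ and $a\ne0$, it maps a neighbourhood of $Z$ in $Z+V_a$ into an affine subspace of dimension $\dim V_a$. In that case $J\psi(Z)^{-1}\partial_H^2\psi(Z)\in V_a$ for $H\in V_a$. Suppose also that $\psi(Z)=Z+T(Z)+O(\norm{Z}^{k+1})$, with $T$ homogeneous of degree $k\ge2$. The terms of lowest order give $\partial_H^2T(Z)a=0$, so Lemma \ref{l7} applies to $T$.

The map $\varphi$ is flat by Lemma \ref{l5}. Hence
\[
\varphi(Z)=Z+ZAZ+\ell(Z)Z+O(\norm{Z}^3).
\]
Put $R(Z)=Z/(1+\ell(Z))$ and $\psi=R\circ\varphi\circ M_A$. By (\ref{e6}), $M_A$ maps $Z+V_a$ locally into $M_A(Z)+V_{(I+AZ)a}$. The map $R$ preserves affine subspaces. So $\psi$ is flat, and $\psi(Z)=Z+O(\norm{Z}^3)$. By Lemma \ref{l7} its Taylor series has no first nonzero term of degree at least three. Thus $\psi$ is the identity, and $f=M_A\circ Y$ near $x_0$, where $Y=R\circ\pi=L/c$ is linear-fractional of rank $n$.

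By analyticity $f(x)(c(x)I+AL(x))=L(x)$ on $X$. Suppose that $c$ vanishes at a point of $X$. The values of $(c,L)$ span $\R\times\Sm$, so the values of $L$ on the hyperplane $c=0$ form an affine subspace which spans $\Sm$. Their multiples are dense in $\Sm$. Hence $\det L\ne0$ on a nonempty open piece of this hyperplane inside $X$. On that piece $f(x)A=I$, so $f$ is constant there and $Jf$ has rank at most one. This contradicts regularity, so $c>0$ on $X$. Finally, if $(cI+AL)a=0$ at some point, then $La=0$, whence $ca=0$ and $a=0$. Thus $I+AY$ is invertible on $X$.
\end{proof}

The first example below shows that square roots do occur in Theorem \ref{thL}. The second shows that a rank condition cannot be omitted in Proposition \ref{p1}.

\begin{example}\label{ex1}
Let $C$ be the Lorentz cone, and let $X\subset\R^n$ be an open convex set on which $q<1$. Put $r(x)=\sqrt{1-q(x)}$ and
\[
f(x)=\frac{x}{1+r(x)}.
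\]
This is the Lorentzian analogue of the passage from the Klein model of hyperbolic space to the Poincar\'e model. It is regular, since $z\mapsto 2z/(1+q(z))$ is a left inverse. We have
\[
(1+r)\,(1,f,q\circ f)=(1,x,1)+r\,(1,0,-1),
\]
so $f$ is pseudolinear. It is not rational. In particular, it is not a composition of linear-fractional maps and conformal maps of Minkowski space.
\end{example}

\begin{example}
Let $C$ be arbitrary, let $a\in\R^s\setminus\{0\}$, and let $\gamma:\R\to\R^n$ be a differentiable curve with $\gamma'(t)\in\iC$ for all $t$. For $f(x)=\gamma(a\cdot x)$, each of the three inclusions in Theorem \ref{th1} is equivalent to $a\cdot(y-x)>0$. So $f$ is pseudolinear and has rank one. It is not linear-fractional if $\gamma$ does not lie in a line.
\end{example}

\begin{thebibliography}{99}
\bibitem{ale67} A.D. Alexandrov, A contribution to chronogeometry, Canad. J. Math. 19 (1967), 1119--1128.
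\bibitem{and13} N.B. Andersen, M.G. Cowling, Rigidity of causal maps, arXiv:1307.4903.
\bibitem{art16} S. Artstein-Avidan, B.A. Slomka, The fundamental theorems of affine and projective geometry revisited, arXiv:1604.01762.
\bibitem{bia03} M. Bianchi, N. Hadjisavvas, S. Schaible, On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone, J. Convex Anal. 10 (2003), 149--168.
\bibitem{cam05} A. Cambini, L. Martein, Generalized convexity and optimality conditions in scalar and vector optimization, in: Handbook of Generalized Convexity and Generalized Monotonicity, Springer, New York, 2005.
\bibitem{che84} K.L. Chew, E.U. Choo, Pseudolinearity and efficiency, Math. Programming 28 (1984), 226--239.
\bibitem{iva14} V.I. Ivanov, Optimality conditions with generalized convex vector problems over cones, arXiv:1408.5458.
\bibitem{kas03} E. Kasner, The characterization of collineations, Bull. Amer. Math. Soc. 9 (1903), 545--546.
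\bibitem{kom93} S. Koml\'osi, First and second order characterizations of pseudolinear functions, European J. Oper. Res. 67 (1993), 278--286.
\bibitem{kor67} K.O. Kortanek, J.P. Evans, Pseudo-concave programming and Lagrange regularity, Oper. Res. 15 (1967), 882--891.
\bibitem{lem19} B. Lemmens, H. van Imhoff, O. van Gaans, On the linearity of order-isomorphisms, arXiv:1904.06393.
\bibitem{loe75} R. Loewy, H. Schneider, Indecomposable cones, Linear Algebra Appl. 11 (1975), 235--245.
\bibitem{mat20} V.S. Matveev, E. Scholz, Light cone and Weyl compatibility of conformal and projective structures, arXiv:2001.01494.
\bibitem{mor20} M. Mori, P. \v Semrl, Loewner's theorem for maps on operator domains, arXiv:2006.04488.
\bibitem{pal78} R.S. Palais, Some analogues of Hartogs' theorem in an algebraic setting, Amer. J. Math. 100 (1978), 387--405.
\bibitem{pre35} W. Prenowitz, The characterization of plane collineations in terms of homologous families of lines, Trans. Amer. Math. Soc. 38 (1935), 564--599.
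\bibitem{rap91} T. Rapcs\'ak, On pseudolinear functions, European J. Oper. Res. 50 (1991), 353--360.
\bibitem{shi95} B. Shiffman, Synthetic projective geometry and Poincar\'e's theorem on automorphisms of the ball, Enseign. Math. 41 (1995), 201--215.
\bibitem{wey21} H. Weyl, Zur Infinitesimalgeometrie: Einordnung der projektiven und der konformen Auffassung, Nachr. Ges. Wiss. G\"ottingen (1921), 99--112.
\end{thebibliography}

\end{document}
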